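\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\title{Decoding signed sparse vectors with one hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
We ask how many linear measurements a polynomial-size ReLU network with one hidden layer needs in order to recover every $k$-sparse vector in $[-1,1]^m$ to a fixed accuracy. Linear decoders need about $k^2$, and so do networks without biases. We show that $O(k^{1+\delta}\log^2m)$ measurements suffice for every $\delta>0$, so that the optimal exponent of $k$ is $1$. The entries may have arbitrary signs, and the recovery is stable under noise and under departures from sparsity. The main ingredient is a system of measurements in which no coordinate can be hidden by cancellation.
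\end{abstract}

\section{Introduction}

By a \textit{shallow network} we mean a ReLU network with one hidden layer, that is, a map
\begin{gather*}
F:\R^d\to\R^m,\qquad F(y)=v_0+\sum_{i=1}^N v_i\max(w_i\cdot y+b_i,0),
\end{gather*}
with $v_i\in\R^m$, $w_i\in\R^d$ and $b_i\in\R$. Its \textit{size} is the maximum of the width $N$ and the absolute values of all the parameters. It is \textit{unbiased} if $v_0$ and all $b_i$ are zero. Let $\Sigma_k$ be the set of vectors in $[-1,1]^m$ which are $k$-sparse, meaning that they have at most $k$ non-zero entries. We say that a map $F$ \textit{decodes} a matrix $A\in\R^{d\times m}$ \textit{with error} $\eps$ if
\[
\|F(Ax)-x\|_\infty\le\eps\qquad\text{for all }x\in\Sigma_k .
\]

This is the standard model of features in superposition \cite{Elhage,GKP}. A layer of $d$ neurons stores $m$ features linearly, at most $k$ of them are active at once, and a later part of the model has to read them. If any map $F$ is allowed, compressed sensing shows that $d=O(k\log m)$ is enough \cite{CRT}. Garg, Kleinberg and Peng \cite{GKP} show that linear maps are much weaker. For fixed $\eps$, and $m$ large compared with $k^3$, they need $d=\Omega(k^2\log(m/k)/\log k)$, and $d=O(k^2\log m)$ suffices. The quadratic bound persists if each linear probe is followed by a bias and an activation function. It disappears if recovery is only required with high probability for a fixed support \cite{Vompa}. As the survey \cite{survey} points out, it does not apply to decoders with further non-linear computation.

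Neural decoders for all sparse vectors are usually obtained by unrolling an iterative thresholding algorithm \cite{BD,GL}, which gives a depth of order $\log(k/\eps)$. Bamberger, Heckel and Krahmer \cite{BHK} prove that one hidden layer cannot recover sparse vectors of unbounded norm, and that two hidden layers can, with no bound on the width. On the bounded set $\Sigma_k$, the universal approximation theorem gives a decoder with one hidden layer, again with no useful bound on the width. These results leave open the following question: how large must $d$ be for a single hidden layer of polynomial size to read all the features?

We determine the exponent of $k$ in the answer. It is $1$, as it is for unrestricted decoders. The main difficulty comes from the signs, since a few active coordinates can cancel another one in every measurement where it occurs. We overcome this with a tree of measurements, in which cancellation at one level forces a visible crowd of active coordinates at a higher level.

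\section{Preliminaries}

\subsection{Statement of main results}

Throughout, $2\le k\le m$, logarithms are to base $2$, and constants in $O(\cdot)$ are absolute. For $x\in\R^m$, let $\sigma_n(x)$ be the $\ell_1$ norm of what remains of $x$ when its $n$ entries of largest absolute value are deleted. Thus $\sigma_0(x)=\|x\|_1$, and $\sigma_k(x)=0$ exactly when $x$ is $k$-sparse.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a constant $C$ with the following property. For all $k$, $m$ and $0<\eps<1$, there are a matrix $A\in\R^{d\times m}$ with columns of Euclidean length at most $2$ and
\[
d\le C\,k\,(k/\eps)^{\delta}\log^2m,
\]
and a shallow network $F$ of size at most $(m/\eps)^C$, such that
\[
\|F(Ax+e)-x\|_2\le\eps+C\big(\sigma_k(x)+\|e\|_1\big)
\]
for all $x\in\R^m$ and $e\in\R^d$ with $\|x\|_1\le k$ and $\|e\|_1\le k$. In particular, $F$ decodes $A$ with error $\eps$.
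\end{theorem}

The exponent of $k$ cannot go below $1$, whatever the decoder. Indeed, if $d<k$ then some $x\in\Sigma_k$ with $\|x\|_\infty=1$ has $Ax=A(-x)=0$. The factor $(k/\eps)^\delta$ can be replaced by logarithms if we allow quasi-polynomial size.

\begin{theorem}\label{thm:quasi}
For all $k$, $m$ and $0<\eps<1$, some matrix with $O(k\log^2k\log^2m)$ rows is decoded with error $\eps$ by a shallow network of size $(m/\eps)^{O(\log(k/\eps))}$.
\end{theorem}

We do not know whether this number of rows is possible at polynomial size. The matrices in both theorems are designed for the purpose, and we make no attempt to keep the constants small.

Our last statement shows that both the error term $\eps$ and the biases are needed in Theorem \ref{thm:main}. It is close to the lower bounds of \cite{BHK,GKP}, and is included for comparison.

\begin{theorem}\label{thm:local}
Let $A\in\R^{d\times m}$, and let $F$ be a shallow network of any size.
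\begin{enumerate}
\item If $F$ decodes $A$ with error $0$, then $d\ge m$.
\item If $F$ is unbiased and decodes $A$ with error $1/2$, then $d\ge\min(k^2,m)/16$.
\end{enumerate}
\end{theorem}

\subsection{Odd parts, isometries, and expanders}

The first lemma is the local symmetry which Schicho, Tewari and Warren use to study positivity sets \cite[Lemma 1 and the proof of Theorem 2]{STW}.

\begin{lemma}\label{lem:odd}
For every shallow network $F$ there is a matrix $D$ such that $F(y)-F(-y)=2Dy$ for all $y$ near the origin. If $F$ is unbiased, this holds for all $y$.
\end{lemma}

\begin{proof}
A neuron with $b_i\ne0$ is affine near the origin. A neuron with $b_i=0$ contributes $v_i(w_i\cdot y)$ to $F(y)-F(-y)$, for every $y$.
\end{proof}

We will use two standard kinds of matrices. The first is given by the restricted isometry property, see \cite[Theorem 9.2 and Lemma 6.16]{FR}.

\begin{lemma}\label{lem:rip}
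For every integer $K\ge1$ and $0<\rho\le1/2$, there is a matrix $B$ with $m$ columns and $O(\rho^{-2}K\log m)$ rows such that
\[
|u\cdot(I-B^TB)v|\le\rho\|u\|_2\|v\|_2\qquad\text{for all $K$-sparse }u,v.
\]
\end{lemma}

Since the identity matrix satisfies the inequality, we may also assume that $B$ has at most $m$ rows.

The second kind is the adjacency matrix of a lossless expander. For a set $J$ of columns of a $0/1$ matrix, let $N(J)$ be the set of rows containing a one in some column of $J$. From here on we fix
\[
r=\lceil\log m\rceil+2,\qquad \kappa=2^{33}.
\]
An \textit{$n$-expander} is a $0/1$ matrix with $m$ columns and $\kappa rn$ rows, with $r$ ones in each column, such that $|N(J)|\ge\frac{15}{16}r|J|$ whenever $|J|\le2n$. We recall the usual existence proof.

\begin{lemma}\label{lem:expander}
An $n$-expander exists for every $n\ge1$.
\end{lemma}

\begin{proof}
Split the rows into $r$ blocks of $\kappa n$ rows. Independently for each column and each block, place a one uniformly at random. Fix $j\le2n$ columns and reveal their $rj$ ones in turn. Each falls in a row which is already used with conditional probability at most $2^{-32}$. So at least $rj/16$ of them do so with probability at most $2^{rj}2^{-2rj}$. The union bound gives a failure probability of at most $\sum_{j\ge1}(m2^{-r})^j<1$.
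\end{proof}

\section{Examples}

Two examples show how far standard tools go, and what stands in their way.

\begin{example}
One step of thresholding, followed by the debiasing step of \cite{ZZ}, gives the exponent $3/2$. Take $B$ from Lemma \ref{lem:rip} with $K=2k$, and let $y=Bx$ with $x\in\Sigma_k$. Any $2k$ entries of $B^Ty-x$ have Euclidean norm at most $\rho\sqrt k$, so fewer than $k$ entries exceed $\rho$ in absolute value. Let $x'$ be obtained by applying $s\mapsto\max(s-\rho,0)-\max(-s-\rho,0)$ to each entry of $B^Ty$. Then $x'-x$ is $2k$-sparse and has norm at most $3\rho\sqrt k$. The vector
\[
x'+B^T(y-Bx')=x+(I-B^TB)(x'-x)
\]
is computed by a shallow network, and each of its entries is wrong by at most $3\rho^2\sqrt k$. To reach error $\eps$ in this way we use $O(\eps^{-1}k^{3/2}\log m)$ rows.
\end{example}

\begin{example}\label{eg:cancel}
One may try to find the support of $x$ first, by noting which entries of $Hx$ vanish for a sparse $0/1$ matrix $H$. Suppose that the first column of $H$ has $r$ ones, that each row has at least two, and that two columns share at most one row. For each row meeting the first column, choose another column meeting that row and give its coordinate the value $-1$. Put $x_1=1$, and set all other coordinates to zero. This vector is $(r+1)$-sparse, and every measurement involving $x_1$ is zero.
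\end{example}

Hiding $x_1$ in Example \ref{eg:cancel} took several other active coordinates, all sharing a measurement with it. We will confine each measurement to a group of coordinates, so that these accomplices lie in the same group as $x_1$. They can then be noticed in a larger group with more measurements, unless they are hidden in turn by a still larger crowd. As only $k$ coordinates are active, this has to stop.

\section{A local obstruction to decoding}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $D$ be given by Lemma \ref{lem:odd}. If $F$ decodes $A$ with error $0$, then $DAx=x$ for all small $1$-sparse $x$. Hence $DA=I$, and $d\ge m$.

Now let $F$ be unbiased and have error $1/2$. Since $\Sigma_k=-\Sigma_k$, we get $\|DAx-x\|_\infty\le1/2$ on $\Sigma_k$. In each row of $DA-I$, the $k$ largest absolute values therefore sum to at most $1/2$, and the others are at most $1/(2k)$. So $DA$ has trace at least $m/2$, and its rows have length at most $(3+\sqrt m/k)/2$. The rank of a matrix is at least its squared trace divided by its squared Frobenius norm, which gives
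\[
d\ge\frac{m}{(3+\sqrt m/k)^2}\ge\frac{\min(k^2,m)}{16}.\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:quasi}}

Both theorems are special cases of the following proposition.

\begin{prop}\label{prop:main}
Let $q\ge2$ and $t,L\ge1$ be integers with $q^t\ge k$, and let $0<\rho\le1/2$ and $0<\eps<1$. There are a matrix $A$ with columns of length at most $2$ and with
\[
O\big(t^2q^{t+1}\log^2m+\rho^{-2}tq^t\log m\big)
\]
rows, and a shallow network $F$ of size $(mq^t/\eps)^{O(L)}$, such that whenever $\|x\|_1\le k$ and $\|e\|_1\le k$,
\[
\|F(Ax+e)-x\|_2\le\eps+k\rho^L+150\,t2^t\big(\sigma_k(x)+\|e\|_1\big).
\]
\end{prop}

For Theorem \ref{thm:main}, take $t=L=\lceil2/\delta\rceil$, $q=\lceil k^{1/t}\rceil\le2k^{1/t}$ and $\rho=\frac12(\eps/k)^{1/t}$. For Theorem \ref{thm:quasi}, take $q=2$, $t=\lceil\log k\rceil$, $\rho=1/2$ and $L=\lceil\log(2k/\eps)\rceil$. In both cases $k\rho^L\le\eps/2$, and we apply the proposition with $\eps/2$ in place of $\eps$.

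Our decoder will approximate a sum of products of an even function and a linear function. The even functions are of the following kind. A \textit{mixture} is a finite sum
\[
f(y)=\sum_\nu c_\nu\exp\Big(-\sum_{i=1}^d a_{\nu i}\,y_i^2\Big),\qquad c_\nu\in\R,\quad a_{\nu i}\ge0.
\]
Its \textit{mass} is $\sum_\nu|c_\nu|$ and its \textit{rate} is $\max_\nu\sum_ia_{\nu i}$. When mixtures are added, their masses add and the larger rate is kept. When they are multiplied, their masses multiply and their rates add. The number of terms plays no role, because of the next lemma. Its proof is the sampling argument of Barron \cite{Barron}, in the uniform form used for random Fourier features \cite{RR}.

\begin{lemma}\label{lem:compile}
Let $W\ge\max(2,d)$, let $f$ be a mixture on $\R^d$ of mass and rate at most $W$, and let $\|b\|_2\le W$. There is a real-valued shallow network of size $W^{O(1)}$ which differs from $f(y)\,(b\cdot y)$ by at most $1/W$ on the ball $\|y\|_2\le W$.
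\end{lemma}

\begin{proof}
Replacing $W$ by a fixed power of itself, we may assume that it is large. If $\omega$ has independent centred Gaussian entries of variances $2a_i$, then $\E\cos(\omega\cdot y)=\exp(-\sum a_iy_i^2)$. Choosing a term of $f$ with probability proportional to $|c_\nu|$, we obtain
\[
f(y)\,(b\cdot y)=\E\big[c\,(b\cdot y)\cos(\omega\cdot y)\big],\qquad|c|\le W,\quad\E\|\omega\|_2^2\le2W .
\]
Set $c=0$ on the event $\|\omega\|_2>W^4$, which has probability at most $2W^{-7}$. On the ball, this changes the expectation by at most $2W^{-4}$. With $h=W^{-5}$, the function
\[
\frac{\sin((\omega+hb)\cdot y)-\sin((\omega-hb)\cdot y)}{2h}=\frac{\sin(h\,b\cdot y)}{h}\cos(\omega\cdot y)
\]
differs from $(b\cdot y)\cos(\omega\cdot y)$ by at most $h^2|b\cdot y|^3\le W^{-4}$. Up to an error $O(W^{-3})$, our function is therefore of the form $\E[c'\sin(\omega'\cdot y)]$, with $|c'|\le W^6$ and $\|\omega'\|_2\le2W^4$.

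Average $\lceil W^{22}\rceil$ independent samples. By Hoeffding's inequality, the error at a given point exceeds $W^{-3}$ with probability at most $2\exp(-W^4/2)$. The ball has a $W^{-13}$-net of at most $(3W^{14})^d\le\exp(W^3)$ points, and all the sampled functions are $2W^{10}$-Lipschitz. So some outcome has error $O(W^{-3})$ on the whole ball.

Finally, replace the sine on $[-2W^5,2W^5]$ by a piecewise linear interpolant of mesh at most $W^{-9}$. This uses $O(W^{14})$ neurons per sample, with parameters of size $W^{O(1)}$, and adds at most $W^{-3}$ to the error.
\end{proof}

\subsection{Constructing the measurements}

Put
\[
Q=2^{18}qt,\qquad\Lambda=Qq^{t-1},\qquad K=2\Lambda,\qquad R=2r .
\]
A \textit{forest} consists of $Q$ complete $q$-ary trees, with leaves at level $1$ and roots at level $t$. It has $Qq^{t-s}$ nodes at level $s$, and $\Lambda$ leaves. We take $R$ disjoint forests, and attach each coordinate $j\in\{1,\dots,m\}$ to one leaf in each of them. These $R$ leaves are the \textit{leaves of $j$}. The attachment is chosen by a union bound, of the kind used for list-disjunct matrices in group testing \cite{INR}.

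\begin{lemma}\label{lem:attach}
The attachment can be chosen so that, for every set $U$ of at most $R\Lambda/256$ leaves, fewer than $K$ coordinates have at least $R/4$ of their leaves in $U$.
\end{lemma}

\begin{proof}
Attach independently and uniformly at random. For fixed $U$ and $j$, the number of leaves of $j$ in $U$ is a sum of independent indicators, with mean at most $R/256$. By the Chernoff bound, it reaches $R/4$ with probability at most $(3/64)^{R/4}\le2^{-R}$. Summing over all $U$ and all sets of $K$ coordinates, the failure probability is at most $2^{R\Lambda}m^K2^{-RK}=(m^22^{-R})^\Lambda<1$.
\end{proof}

For a node $v$, let $x_v\in\R^m$ agree with $x$ on the coordinates attached at or below $v$, and be zero elsewhere. Fix a $q^s$-expander $H_s$ for each $s=1,\dots,t$. A node $v$ at level $s$ takes the $\kappa rq^s$ measurements $H_sx_v$, which we call the \textit{rows of $v$}. Let $H$ be the $0/1$ matrix formed by the rows of all the nodes. Each column of $H$ has $Rtr$ ones, and each level contributes exactly $RQ\kappa rq^t$ rows. Trees of sketches are familiar from the search for heavy hitters \cite{CM}; ours will be used to rule out cancellation.

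Let $B$ be given by Lemma \ref{lem:rip} for $K$ and $\rho$, and set
\[
A=\begin{pmatrix}H/(Rtr)\\ B\end{pmatrix}.
\]
The number of rows and the lengths of the columns are as stated in Proposition \ref{prop:main}.

Now fix $x$ and $e$ with $\|x\|_1,\|e\|_1\le k$, and write
\[
\Delta=\sigma_k(x)+\|e\|_1\le2k.
\]
Let $z$ be $Rtr$ times the upper part of $y=Ax+e$, and let $y'$ be the lower part. Then
\[
z=Hx+e',\quad\|e'\|_1\le Rtr\|e\|_1,\qquad\qquad y'=Bx+e'',\quad\|e''\|_2\le\Delta .
\]
The $k$ largest entries of $x$ meet at most $Rtrk$ rows of $H$. Over the remaining rows, the sum of the $|z_i|$ is at most $Rtr\Delta$. For every $\tau\ge0$ we therefore have
\begin{equation}\label{eq:budget}
\sum_i\min(|z_i|,\tau)\le Rtr\,(k\tau+\Delta).
\end{equation}

\subsection{Ruling out cancellation}

The next lemma says that a nearly sparse vector with few large measurements is close to a much sparser vector. Its proof combines the closure operation for expanders \cite{AHI} with the edge counting of Berinde, Gilbert, Indyk, Karloff and Strauss \cite{BGIKS}.

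\begin{lemma}\label{lem:descent}
Let $H'$ be an $n$-expander, let $1\le n'\le n$ be an integer, and let $T$ be a set of at most $rn'/8$ rows. Then for every $w\in\R^m$,
\[
\sigma_{n'-1}(w)\le2\sigma_n(w)+\frac2r\sum_{i\notin T}|(H'w)_i| .
\]
\end{lemma}

\begin{proof}
Start with an empty set $Z$ of columns. As long as some column outside $Z$ has more than $r/4$ of its ones in $T\cup N(Z)$, add it to $Z$. If $Z$ reached size $n'$, we would have
\[
\tfrac{15}{16}rn'\le|T\cup N(Z)|\le\tfrac18rn'+\tfrac34rn',
\]
which is false. So the process stops with $|Z|\le n'-1$. Put $T'=T\cup N(Z)$, and let $w'$ be $w$ with the entries in $Z$ set to zero. Then $\sigma_{n'-1}(w)\le\|w'\|_1$, and $H'w$ agrees with $H'w'$ outside $T'$.

Order the columns outside $Z$ by decreasing $|w_j|$, and cut them into consecutive blocks $S_1,S_2,\dots$ of size $n$, the last possibly smaller. Give each one in column $j$ the weight $|w_j|$. We need three estimates.
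\begin{itemize}
\item The ones of $S_1$ lying outside $T'$ have total weight at least $\frac34r\|w_{S_1}\|_1$, since the process has stopped.
\item Call a one of $S_1$ \textit{late} if an earlier column of $S_1$ has a one in the same row. By expansion, the first $a$ columns of $S_1$ contain at most $ra/16$ late ones, for every $a$. Summing by parts, the late ones have total weight at most $\frac r{16}\|w_{S_1}\|_1$.
\item For $b\ge2$, the number of ones of $S_b$ lying in $N(S_1)$ is at most $r|S_1\cup S_b|-|N(S_1\cup S_b)|\le rn/8$. Each has weight at most $\|w_{S_{b-1}}\|_1/n$. Over all $b\ge2$, their total weight is at most $\frac r8\|w'\|_1$.
\end{itemize}
In a row $i\in N(S_1)\setminus T'$, the number $|(H'w')_i|$ is at least the weight of the ones of $S_1$, minus twice the weight of the late ones, minus the weight of the ones of later blocks. Summing over these rows gives
\[
\frac1r\sum_{i\notin T}|(H'w)_i|\ge\frac58\|w_{S_1}\|_1-\frac18\|w'\|_1=\frac12\|w'\|_1-\frac58\sigma_n(w').
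\]
As $\sigma_n(w')\le\sigma_n(w)$, the lemma follows.
\end{proof}

Fix a threshold $\tau\ge0$. A node at level $s$ is \textit{loud} if more than $rq^{s-1}/8$ of its rows have $|z_i|>\tau$. A node is \textit{clear} if neither it nor any of its ancestors is loud. The following lemma is the central step of the proof. In the case $\tau=\Delta=0$, it says that no active coordinate has a clear leaf, whatever the signs and magnitudes of the entries of $x$.

\begin{lemma}\label{lem:clear}
We have
\[
\sum_{\lambda\text{ a clear leaf}}\|x_\lambda\|_1\le3R\,t2^t(k\tau+\Delta).
\]
\end{lemma}

\begin{proof}
Call the left hand side $\mu_0$. For $1\le s\le t$, let $\mu_s$ be the sum of $\sigma_{q^s}(x_v)$ over the clear nodes $v$ at level $s$, and let $E_s$ be the sum of $\min(|z_i|,\tau)+|e'_i|$ over all rows at level $s$.

If a vector $w$ is split into parts with disjoint supports, then the sum of $\sigma_n$ over the parts is at most $\sigma_n(w)$. Applying this to the roots of each forest, and using $q^t\ge k$, we get $\mu_t\le R\Delta$.

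Let $v$ be a clear node at level $s$, and let $T$ be the set of its rows with $|z_i|>\tau$. Since $v$ is not loud, Lemma \ref{lem:descent} applies with $n=q^s$ and $n'=q^{s-1}$. It gives
\[
\sigma_{q^{s-1}-1}(x_v)\le2\sigma_{q^s}(x_v)+\frac2r\sum_{i\text{ a row of }v}\big(\min(|z_i|,\tau)+|e_i'|\big).
\]
For $s=1$ the left hand side is $\|x_v\|_1$. For $s>1$ it is at least the sum of $\sigma_{q^{s-1}}(x_{v'})$ over the children $v'$ of $v$. The parent of a clear node is clear, so summing over $v$ yields $\mu_{s-1}\le2\mu_s+2E_s/r$ in both cases. Together with \eqref{eq:budget}, this gives
\[
\mu_0\le2^t\Big(\mu_t+\frac1r\sum_{s=1}^tE_s\Big)\le2^t\big(R\Delta+Rt(k\tau+2\Delta)\big)\le3R\,t2^t(k\tau+\Delta).\qedhere
\]
\end{proof}

\subsection{Constructing the even functions}

We now replace the property of being clear by a mixture of mass $1$. Let $\tau>0$ and $p=48\kappa q$. For a node $v$ at level $s$, and for a leaf $\lambda$, define
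\[
\beta_v=\Big(\frac1{\kappa rq^s}\sum_{i\text{ a row of }v}\exp(-z_i^2/\tau^2)\Big)^p,\qquad\gamma_\lambda=\prod_{v}\beta_v,
\]
where the product is over the $t$ nodes on the path from $\lambda$ to its root. For $1\le j\le m$, let $u_j$ be the average of $\gamma_\lambda$ over the leaves of $j$. Let $u_0$ be the average over all $R\Lambda$ leaves. As functions of $z$, all the $u_j$ are mixtures of mass $1$ and rate $pt/\tau^2$. They take values in $[0,1]$ and are non-decreasing in $\tau$. A small value of $u_j$ signals that $x_j$ may be large.

\begin{lemma}\label{lem:scores}
The following statements hold.
\begin{enumerate}
\item The sum of $|x_j|$ over the coordinates with $u_j\ge1/4$ is at most $24\,t2^t(k\tau+\Delta)$.
\item If $u_0\ge1-2^{-10}$, then fewer than $K$ coordinates have $u_j<1/2$.
\item If $\tau\ge\Delta/k$, then $u_0\ge1-2^{-11}$.
\end{enumerate}
\end{lemma}

\begin{proof}
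At a loud node, more than a fraction $1/(8\kappa q)$ of the rows have $\exp(-z_i^2/\tau^2)<1/2$. Hence $\beta_v\le(1-\frac1{16\kappa q})^p\le\exp(-3)<1/8$, and so $\gamma_\lambda<1/8$ for every leaf which is not clear. A coordinate with $u_j\ge1/4$ thus has at least $R/8$ clear leaves. The first statement now follows from Lemma \ref{lem:clear}.

For the second statement, let $U$ be the set of leaves with $\gamma_\lambda<3/4$. Markov's inequality gives $|U|\le R\Lambda/256$. A coordinate with $u_j<1/2$ has at least $R/4$ of its leaves in $U$, so Lemma \ref{lem:attach} applies.

For the third statement, note that $1-\beta_v$ is at most $p$ times the average of $\min(|z_i|/\tau,1)$ over the rows of $v$, and that $1-\gamma_\lambda$ is at most the sum of $1-\beta_v$ along the path. The path from a uniformly random leaf meets each level in a uniformly random node. By \eqref{eq:budget},
\[
1-u_0\le\frac{p}{RQ\kappa rq^t}\sum_i\min(|z_i|/\tau,1)\le\frac{48qt\,(k+\Delta/\tau)}{Qq^t}\le\frac{96}{2^{18}}<2^{-11}.\qedhere
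\]
\end{proof}

We sharpen these signals by majority polynomials. Given constants $0<a<b<1$ and an error $0<\eta<1/2$, let $P_{a,b,\eta}(u)$ be the probability that a binomial random variable with parameters $\ell$ and $u$ is at least $(a+b)\ell/2$, where $\ell=\lceil2(b-a)^{-2}\ln(1/\eta)\rceil$. This is a polynomial of degree at most $\ell$, and the absolute values of its coefficients sum to at most $3^\ell$. It is non-decreasing on $[0,1]$. By Hoeffding's inequality, it is at most $\eta$ on $[0,a]$ and at least $1-\eta$ on $[b,1]$.

With $\eta=\eps/(8m)$, define the \textit{gates}
\[
g_j=1-P_{1/4,\,1/2,\,\eta}(u_j),\qquad G=\operatorname{diag}(g_1,\dots,g_m).
\]

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$u_j<1/4$ & $1/4\le u_j<1/2$ & $u_j\ge1/2$\\ \hline
$1-\eta\le g_j\le1$ & $0\le g_j\le1$ & $0\le g_j\le\eta$\\ \hline
\end{tabular}

\smallskip
The value of the gate $g_j$ in each case.
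\end{center}

\subsection{Solving for the values}

We run the iteration of \cite{BD}, with its thresholding step replaced by multiplication by $G$:
\[
x^{(0)}=0,\qquad x^{(n+1)}=G\big(x^{(n)}+B^T(y'-Bx^{(n)})\big).
\]
The gates stay fixed during the iteration. The result of $L$ steps is therefore linear in $y'$ and polynomial in the gates:
\begin{equation}\label{eq:series}
X_\tau:=x^{(L)}=\sum_{n=0}^{L-1}\big(G(I-B^TB)\big)^nG\,B^Ty'.
\end{equation}

\begin{lemma}\label{lem:iterate}
Put $\Gamma=50\,t2^t$. We always have $\|X_\tau-x\|_2\le k(4m)^L$. If $u_0\ge1-2^{-10}$, then
\[
\|X_\tau-x\|_2\le k\rho^L+\eps/4+\Gamma(k\tau+\Delta).
\]
\end{lemma}

\begin{proof}
The errors satisfy
\begin{equation}\label{eq:error}
x-x^{(n+1)}=(I-G)x+G(I-B^TB)(x-x^{(n)})-GB^Te''.
\end{equation}
The entries of $I-B^TB$ have absolute value at most $1/2$, and the columns of $B$ have length at most $2$. Thus $\|x-x^{(n+1)}\|_2\le k+\frac m2\|x-x^{(n)}\|_2+2mk$, and the first bound follows by induction.

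For the second bound, let $\|\cdot\|_{(K)}$ be the norm whose unit ball is the convex hull of the $K$-sparse Euclidean unit vectors \cite{AFS}. It satisfies $\|w\|_2\le\|w\|_{(K)}\le\|w\|_1$, and its dual norm is $\|w\|_*=\max_{|S|\le K}\|w_S\|_2$. Lemma \ref{lem:rip} gives
\[
\|(I-B^TB)w\|_*\le\rho\|w\|_{(K)},\qquad\|B^Te''\|_*\le\sqrt{1+\rho}\,\|e''\|_2\le2\Delta .
\]
By the second part of Lemma \ref{lem:scores}, we have $\sum_jg_j\le K-1+m\eta\le K$. So $(g_1,\dots,g_m)$ is a convex combination of indicator vectors of sets of size at most $K$, which implies $\|Gw\|_{(K)}\le\|w\|_*$ for all $w$. By the first part of the same lemma,
\[
\|(I-G)x\|_1\le\eta k+24\,t2^t(k\tau+\Delta).
\]
Putting these estimates into \eqref{eq:error}, we find
\[
\|x-x^{(n+1)}\|_{(K)}\le\rho\|x-x^{(n)}\|_{(K)}+\eps/8+25\,t2^t(k\tau+\Delta).
\]
Since $\|x\|_{(K)}\le k$ and $\rho\le1/2$, the second bound follows.
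\end{proof}

\subsection{Choice of the threshold}

The right threshold is about $\Delta/k$, which the decoder does not know. We use $u_0$ to select it. Put $\tau_0=\eps/(4k\Gamma)$ and $\tau_i=2^i\tau_0$, and let $J$ be the first index with $\tau_J\ge2$. Let
\[
\eta'=\frac{\eps}{8k(4m)^L},\qquad P'=P_{1-2^{-10},\,1-2^{-11},\,\eta'} .
\]
Write $u_0(\tau)$ for the value of $u_0$ at threshold $\tau$. Set $\pi_{-1}=0$, $\pi_J=1$, and $\pi_i=P'(u_0(\tau_i))$ for $0\le i<J$. This sequence is non-decreasing, so
\[
X=\sum_{i=0}^J(\pi_i-\pi_{i-1})X_{\tau_i}
\]
is a convex combination of the $X_{\tau_i}$.

Let $i_1\le J$ be the first index with $\tau_{i}\ge\Delta/k$, and let $i_0$ be the first index with $u_0(\tau_{i})\ge1-2^{-10}$. The third part of Lemma \ref{lem:scores} shows that $i_0\le i_1$ and that $\pi_{i_1}\ge1-\eta'$. We also have $\pi_{i_0-1}\le\eta'$. The indices outside $[i_0,i_1]$ therefore have total weight at most $2\eta'$, and by the first bound of Lemma \ref{lem:iterate} they contribute at most $\eps/4$ to $\|X-x\|_2$. For the indices in $[i_0,i_1]$ the second bound applies, with $k\tau_i\le k\tau_0+2\Delta$. Altogether,
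\begin{equation}\label{eq:ideal}
\|X-x\|_2\le k\rho^L+\tfrac34\eps+3\Gamma\Delta .
\end{equation}

\subsection{Verifying the size of the network}

It remains to approximate $X$, as a function of $y$, by a shallow network. Write $M=mq^t/\eps$, and let $B_1,\dots,B_m$ be the columns of $B$. By \eqref{eq:series}, the $j$-th entry of $X$ has the form
\[
\sum_{l=1}^mf_{jl}(y)\,(B_l\cdot y').
\]
Here $f_{jl}$ is a sum of at most $(J+1)Lm^L$ terms. Each term is the product of a constant of absolute value at most $1$, one factor $\pi_i-\pi_{i-1}$, and at most $L$ gates.

The quantities $d$, $J$, $p$, $Rtr$ and $1/\tau_0$ are all at most $M^{O(1)}$. As a function of $y$, each $u_j$ is thus a mixture of mass $1$ and rate $M^{O(1)}$. The majority polynomial in a gate has degree $O(\log M)$, so a gate has mass and rate $M^{O(1)}$. The polynomial $P'$ has degree $O(L\log M)$, so each $\pi_i$ has mass and rate $M^{O(L)}$. It follows that every $f_{jl}$ is a mixture of mass and rate $M^{O(L)}$.

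All our inputs satisfy $\|y\|_2\le3k$. Apply Lemma \ref{lem:compile} to each of the $m^2$ products $f_{jl}(y)(B_l\cdot y')$, with a common value $W=M^{O(L)}$ which is at least $4m^2/\eps$. Placing the resulting networks side by side gives a shallow network $F$ of size $M^{O(L)}$, with $\|F(y)-X\|_2\le\eps/4$ on all these inputs. The construction of $F$ does not involve $x$ or $e$. Together with \eqref{eq:ideal}, this proves Proposition \ref{prop:main}, and with it Theorems \ref{thm:main} and \ref{thm:quasi}. \qed

\subsection{A remark on one-bit measurements}

Lemma \ref{lem:clear} also applies to one-bit compressed sensing. Matsumoto, Mazumdar and Pal \cite{MMP} study the recovery, for every real $k$-sparse vector, of a set containing its support and at most $\theta k$ other coordinates. Up to logarithms, they show that $\max(k/\theta,k^{3/2})$ sign measurements suffice and that $k/\theta$ are needed. These are the best earlier bounds that we know of. Two sign measurements decide whether a linear form vanishes, so the following proposition shows that the lower bound is attained up to logarithms.

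\begin{prop}
For $0<\theta\le1$ there is a $0/1$ matrix $H$ with $O(\theta^{-1}k\log^2k\log^2m)$ rows with the following property. For every $k$-sparse $x\in\R^m$, the support of $Hx$ determines a set which contains the support of $x$ and fewer than $\theta k$ other coordinates.
\end{prop}

\begin{proof}
Construct $H$ as above with $q=2$ and $t=\lceil\log k\rceil$, but with $R=\lceil(1+1/\theta)\log(m+1)\rceil+1$ forests and a uniformly random attachment. Take $\tau=0$, and output the coordinates which have no clear leaf. The proof of Lemma \ref{lem:clear} is valid for any $R$ and any attachment, so the output contains the support $S$ of $x$.

Call a node at level $s$ \textit{crowded} if more than $q^{s-1}/8$ elements of $S$ are attached at or below it. Every loud node is crowded. A node at level $s$ has $q^{s-1}$ leaves, so in each forest at most $8kt\le\Lambda/2$ leaves lie at or below a crowded node. These leaves depend only on how $S$ is attached. Put $n=\lceil\theta k\rceil$. A given set of $n$ coordinates outside $S$ has all its leaves among them with probability at most $2^{-Rn}$. There are at most $(m+1)^{k+n}<2^{Rn}$ choices of $S$ and of this set, so some attachment works for every $x$.
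\end{proof}

\end{document}
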